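\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ent}{\mathfrak{E}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Quantum Matrix--Vector Complexity\\ of the Entropy and of Other Spectral Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many products with a real symmetric $m\times m$ matrix $A$ are needed to compute $\tr f(A)$ within a tolerance $\tau$, if the products may be taken in quantum superposition and all other work is free. Let $f$ be any continuous function on a compact interval known to contain the spectrum. We show that the answer is the polynomial degree needed to approximate the functions $e^{isf}$, $0\le s\le1/\tau$, with error of order $1/m$. This holds up to absolute constant factors in the cost and in the tolerance, as long as the degree is at most $m/\log m$. For the von Neumann entropy of a density matrix, and $\tau$ below an absolute constant, we show that the cost is of exact order $\min\{m,(m/\tau)^{1/3}\}$. The lower bounds also hold for adaptive classical algorithms of any finite precision.
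\end{abstract}

\section{Introduction}

The entanglement of a bipartite pure state is measured by the von Neumann entropy of a reduced density matrix. Such a matrix is often too large to be diagonalized, yet cheap to apply to a vector. Wihler, Bessire and Stefanov~\cite{WBS} showed how to compute
\[
\Ent(A)=-\tr\L(A),\qquad \L(x)=x\log x,\quad \L(0)=0,
\]
from products with a positive semidefinite $A\in\R^{m\times m}$ alone. They use the Chebyshev series of $\L$ on $[0,1]$. With $x=\sin^2(\varphi/2)$ and explicit constants $b_0,b_1$, it reads~\cite[Proposition~3.1]{WBS}
\begin{equation}\label{eq:cheb}
\L(x)=b_0+b_1\cos\varphi+\sum_{k\ge2}\frac{\cos k\varphi}{k(k^2-1)},\qquad
\|\L-p_n\|_{\infty,[0,1]}\le\frac1{2n(n+1)},
\end{equation}
where $p_n$ is the partial sum of degree $n\ge1$. They then estimate $\tr p_n(A)$ by Monte-Carlo sampling~\cite{BFG,Hut}. A tolerance $\tau$ calls for a degree of order $\sqrt{m/\tau}$, which is paid once for each sample.

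Further algorithms for the entropy were given in~\cite{Kon,BRS}. For Schatten norms and related sums, Musco et al.~\cite{MNSUW} lowered the degree by deflating the largest singular values. All these methods have two kinds of cost, one for approximating the function and one for sampling. In this paper we determine which part is unavoidable, even when the matrix--vector routine is run on a quantum computer.

\subsection*{The query model}

An algorithm is a finite quantum circuit, possibly chosen at random, whose final measurement yields a real number. It accesses $A$ only through \emph{queries}
\[
|j,z\rangle\longmapsto|j,z\oplus\phi_j(Av_j)\rangle .
\]
The finite list of vectors $v_j\in\R^m$ and the Borel maps $\phi_j$ from $\R^m$ to bit strings belong to the algorithm; $\phi_j$ may, for instance, round to any number of bits. Adaptive randomized classical algorithms of arbitrary finite precision are a special case. Only queries are counted. An algorithm has \emph{tolerance} $\tau$ on a class of matrices if, for each matrix of the class, its error is at most $\tau$ with probability at least $2/3$. Reading $A$ column by column takes $m$ queries.

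\subsection*{Main results}

Let $f$ be real and continuous on a compact interval $\mathcal I$. We write $Q_f(\tau)$ for the least number of queries that gives $\tr f(A)$ with tolerance $\tau$ on all symmetric $A\in\R^{m\times m}$ with spectrum in $\mathcal I$. With a small absolute constant $c_0>0$, fixed in Section~\ref{sc:upper}, let $n_f(\tau)$ be the least $n\ge0$ such that
\begin{equation}\label{eq:nf}
\max_{0\le s\le1/\tau}\ \min_{p\in\C[x],\ \deg p\le n}\ \|e^{isf}-p\|_{\infty,\mathcal I}\le\frac{c_0}m .
\end{equation}

\begin{theorem}\label{th:sums}
There is an absolute constant $C$ such that, for all $\mathcal I$, $f$, $m\ge3$ and $\tau>0$,
\[
C^{-1}\min\Big\{n_f(C\tau),\frac m{\log m}\Big\}\le Q_f(\tau)\le C\,n_f(\tau/C).
\]
\end{theorem}

For the entropy we remove the restriction $m/\log m$, and we also treat the normalization $\tr A=1$.

\begin{theorem}\label{th:entropy}
Let $m\ge3$. Up to absolute constant factors, the least number of queries that gives $\Ent(A)$ with tolerance $\tau$ is
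\begin{enumerate}
\item[(a)] $\min\{m,\sqrt{m/\tau}\}$ on symmetric matrices with spectrum in $[0,1]$, for $0<\tau\le m/10$;
\item[(b)] $\min\{m,(m/\tau)^{1/3}\}$ on positive semidefinite matrices of trace one, for $0<\tau\le\tau_0$, where $\tau_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

By (a), no algorithm can avoid the degree of~\cite{WBS}, short of reading a constant fraction of the matrix, whereas a quantum algorithm avoids the additional cost of sampling.

The closest earlier lower bound is due to Derezi\'nski, Epperly and Meyer~\cite[Theorem~2.4]{DEM}. For classical algorithms and sufficiently large matrices, they show that an error of order $\|f(A)\|_{\mathrm F}$ requires $\Omega(n)$ products if $f$ cannot be approximated in degree $n$. Such bounds rest on a simulation of adaptive algorithms by block Krylov methods~\cite{Chewi,BN}. That simulation is classical, and in its original form it requires the number of queries to be below $\sqrt m$. Quantum matrix--vector queries were studied by Childs, Hung and Li~\cite{CHL}. Over the reals, Childs~\cite{Childs} derives lower bounds from measures whose Fourier transform vanishes on matrices of low rank. We use this principle, with a new family of measures. We know of no earlier characterization of the quantum cost of general spectral sums, and of no published lower bound of the order in (b), even for classical algorithms. Estimating the entropy from copies or purifications of a state~\cite{CGW,Wang} is a different problem.

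\subsection*{A polynomial method for spectra}

The proofs have three ingredients.
\begin{itemize}
\item Delete one number $x$ from a list, and run an algorithm on a randomly rotated matrix whose eigenvalues are the remaining numbers. We show that the probability of any outcome is a polynomial in $x$ of degree at most four times the number of queries. This plays the role of the polynomial method for Boolean functions~\cite{BBCMW}.
\item Deleting a constant fraction of the list at random turns an algorithm with constant error probability into a polynomial with error $O(1/m)$. The use of dual measures here follows moment matching in statistics; see, e.g.,~\cite{WY}.
\item Conversely, we turn a polynomial $P$ close to $e^{isf}$ into a sequence of Gaussian operations on $2m$ oscillators with vacuum amplitude $1/\det P(A)$. The calculus is that of the metaplectic representation~\cite{Fol}. Related sequences occur in quantum signal processing with continuous variables~\cite{Rossi}.
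\end{itemize}
Sections~\ref{sc:delete}--\ref{sc:upper} develop these in turn and prove Theorem~\ref{th:sums}. Section~\ref{sc:entropy} proves Theorem~\ref{th:entropy}. Section~\ref{sc:examples} gives two examples, and Section~\ref{sc:concl} concludes.

We write $\|\cdot\|$ for the operator norm. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute, as is $C$, whose value may change. The median of $O(\log(1/\theta))$ runs of an algorithm fails with probability at most $\theta$. For the classical inequalities of Chebyshev and Bernstein, and for Gauss quadrature, we refer to~\cite{DL,Tre}. If $\tr\rho=1$ and $\Gamma>0$, then
\begin{equation}\label{eq:scale}
\Ent(\rho)=\Gamma^{-1}\Ent(\Gamma\rho)+\log\Gamma .
\end{equation}

\section{Deleting an Eigenvalue}\label{sc:delete}

For a multiset $X$ of $M$ real numbers, let $H_X=U\,\mathrm{diag}(X)\,U^*$, where $U$ is Haar distributed on the unitary group. Let $A_X$ be the same map regarded as acting on $\R^{2M}=\C^M$. It is real symmetric, and its spectrum consists of two copies of $X$. We write $X\setminus x$ for $X$ with one copy of $x$ removed.

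We use the formula of Harish-Chandra, Itzykson and Zuber~\cite{HC,IZ}. If $X=\{\lambda_1,\dots,\lambda_M\}$ and the eigenvalues $\beta_1,\dots,\beta_M$ of a Hermitian matrix $B$ are both free of repetitions, then
\begin{equation}\label{eq:hciz}
\E\,e^{i\tr(BH_X)}=c_M\frac{\det[e^{i\beta_a\lambda_b}]_{a,b=1}^M}{\Delta(\beta)\Delta(X)} .
\end{equation}
Here $\Delta$ is the Vandermonde determinant and $c_M$ depends only on $M$.

\begin{lemma}\label{lm:fourier}
Let $X$ have $M+1$ elements, and let $B\in\C^{M\times M}$ be Hermitian of rank at most $k$. If $y_0,\dots,y_{k+1}\in X$ are distinct and $d_l=\prod_{r\ne l}(y_l-y_r)^{-1}$, then
\[
\sum_{l=0}^{k+1}d_l\,\E\,e^{i\tr(BH_{X\setminus y_l})}=0 .
\]
\end{lemma}

\begin{proof}
Note that $k<M$. By continuity we may assume that the elements $x_0,\dots,x_M$ of $X$ are distinct, and that $B$ has $k$ distinct nonzero eigenvalues $\beta_1,\dots,\beta_k$. Letting the other $M-k$ eigenvalues tend to zero in~\eqref{eq:hciz} gives
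\begin{equation}\label{eq:confl}
\E\,e^{i\tr(BH_{X\setminus x_j})}=c(B)\,\frac{\det[g_a(x_b)]_{1\le a\le M,\ b\ne j}}{\Delta(X\setminus x_j)},
\end{equation}
where $g_1,\dots,g_M$ are the functions $1,x,\dots,x^{M-k-1},e^{i\beta_1x},\dots,e^{i\beta_kx}$.

Let $u_j$ be $(-1)^j$ times the determinant in the numerator. Expanding a determinant with a repeated row shows that $\sum_ju_jg_a(x_j)=0$ for every $a$. Thus $u$ annihilates all polynomials of degree less than $M-k$. The vectors with this property form a space of dimension $k+1$.

Put $\omega(x)=\prod_j(x-x_j)$. Since $\sum_jg(x_j)/\omega'(x_j)=0$ for all polynomials $g$ of degree less than $M$, this space contains the vectors $(p(x_j)/\omega'(x_j))_j$ with $\deg p\le k$. By dimension, these exhaust it. So $u_j=p(x_j)/\omega'(x_j)$ for such a $p$. Finally,
\[
\Delta(X\setminus x_j)=(-1)^{M-j}\Delta(X)/\omega'(x_j).
\]
Hence~\eqref{eq:confl} equals $p(x_j)$ times a factor independent of $j$. The sum in the lemma is a divided difference of order $k+1$, and it vanishes on $p$.
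\end{proof}

\begin{proposition}\label{pr:delete}
Consider an algorithm with $q$ queries on $2M\times2M$ matrices, and a bounded Borel function $\psi$. Let $G(Y)$ be the expectation of $\psi(\mathrm{output})$ on the random input $A_Y$. For every multiset $X$ of $M+1$ real numbers there is a polynomial $p$ of degree at most $4q$ with
\[
G(X\setminus x)=p(x)\qquad\text{for all }x\in X .
\]
\end{proposition}

\begin{proof}
Let $k=4q$. It suffices to show that $\sum_ld_lG(X\setminus y_l)=0$ for all $y_l$ and $d_l$ as in Lemma~\ref{lm:fourier}. By linearity we may fix the circuit.

Each final amplitude is a finite sum over sequences $j_1,\dots,j_q$ of query indices, and each term depends on $A$ only through $Av_{j_1},\dots,Av_{j_q}$. The expectation of $\psi(\mathrm{output})$ on $A_Y$ is therefore a finite sum of bounded Borel functions of $H_YV$, where each $V\in\C^{M\times2q}$ is a fixed matrix.

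Fix $V$ and consider the signed measure $\sum_ld_l\,\mathrm{Law}(H_{X\setminus y_l}V)$. For $Z\in\C^{M\times2q}$ and Hermitian $H$ we have $\re\tr(Z^*HV)=\tr(BH)$, where $B=(VZ^*+ZV^*)/2$ has rank at most $k$. By Lemma~\ref{lm:fourier} the Fourier transform of the measure vanishes identically. So the measure is zero.
\end{proof}

\begin{remark}
For a description of the corners of $H_X$ by determinants of B-splines, which is in the spirit of~\eqref{eq:confl}, see~\cite{Ols}. In Proposition~\ref{pr:delete} the polynomial depends on $X$, and its values at points outside $X$ need not be expectations of anything.
\end{remark}

\section{From Algorithms to Polynomials}\label{sc:lower}

We call distinct real nodes $x_0,\dots,x_N$ and weights $w_0,\dots,w_N\in\C$ a \emph{null rule of degree $n$} if $\sum_j|w_j|=1$ and $\sum_jw_jp(x_j)=0$ for all polynomials $p$ of degree at most $n$.

\begin{proposition}\label{pr:amplify}
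Let $(x_j,w_j)$ be a null rule of degree $4q$. Let $t\ge4$ and $D_0,\dots,D_N\ge1$ be integers with
\begin{equation}\label{eq:capacity}
2t\le\sum_jD_j\le\frac m2,\qquad\sum_j\Big(\frac{11t|w_j|}{D_j}\Big)^{D_j}\le\frac1t .
\end{equation}
Consider the symmetric $m\times m$ matrices whose eigenvalues are among the nodes, where $x_j$ has multiplicity at most $2D_j$ for $j\ge1$. Suppose that on each of them an algorithm with $q$ queries gives $\tr f(A)$ within $\tau$, with failure probability at most $\theta\le1/12$. Then
\[
\Big|\sum_jw_je^{isf(x_j)}\Big|\le\frac{54\theta}t\qquad\text{for }0\le s\le\frac\theta\tau .
\]
\end{proposition}

\begin{proof}
Put $c_j=w_je^{isf(x_j)}$ and $\eta=\sum_jc_j$. For $h\in\mathbb N_0^{N+1}$ with $h\le D$ componentwise, let $X(h)$ contain $x_j$ exactly $D_j-h_j$ times. Write $|h|=\sum_jh_j$.

If $|h|=2t-1$ and $h\le D$, run the algorithm on the $m\times m$ matrix $A=A_{X(h)}\oplus x_0I$, and set
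\[
K(h)=\E\exp\Big(\frac{is}2\big(\tr f(A)-\mathrm{output}\big)\Big)-1 .
\]
Set $K(h)=0$ for all other $h$. Then $|K|\le s\tau/2+2\theta\le3\theta$.

Call $h$ \emph{good} if $|h|=2t-2$ and $h_j<D_j$ for all $j$. In that case $X(h)$ contains every node. Deleting $x_j$ from it lowers $\frac12\tr f(A_{X(h)})$ by $f(x_j)$. Apply Proposition~\ref{pr:delete} to $X(h)$ with $\psi(y)=e^{-isy/2}$, the summand $x_0I$ being simulated by the algorithm. It gives $\sum_jc_j(1+K(h+e_j))=0$, where the $e_j$ are the unit vectors. That is,
\begin{equation}\label{eq:good}
\sum_jc_jK(h+e_j)=-\eta\qquad\text{for good }h .
\end{equation}

We now average over $h$. Let $\nu_j=|w_j|$ and $c'=c-\eta\nu$. Then $\sum_jc'_j=0$ and $|c'_j|\le2\nu_j$. Hence $\mu_1=\nu+\frac12\re c'$ and $\mu_2=\nu+\frac12\im c'$ are probability vectors bounded by $2\nu$, and
\[
c=\eta\nu+2(\mu_1-\nu)+2i(\mu_2-\nu).
\]
Regard these vectors as measures on $\{e_0,\dots,e_N\}\subset\mathbb Z^{N+1}$. Define a distribution $\pi$ on $\{|h|=2t-2\}$ by
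\[
\pi=\pi_1*\pi_2,\qquad\pi_a=\frac1t\sum_{l=0}^{t-1}\mu_a^{*l}*\nu^{*(t-1-l)} .
\]
By telescoping, $(\mu_a-\nu)*\pi_a=(\mu_a^{*t}-\nu^{*t})/t$. Therefore $\|c*\pi\|_1\le|\eta|+8/t$.

The distribution $\pi$ is a mixture of laws of sums of $2t-2$ independent steps, each equal to $e_j$ with probability at most $2\nu_j$. Thus
\[
\pi(h_j\ge D_j)\le\binom{2t}{D_j}(2\nu_j)^{D_j}\le\Big(\frac{11t\nu_j}{D_j}\Big)^{D_j}.
\]
By~\eqref{eq:capacity}, $h$ is good with probability at least $1-1/t$. For every $h$, the left side of~\eqref{eq:good} has modulus at most $3\theta$. Its $\pi$-average is the integral of $K$ against $c*\pi$. It follows that
\[
\Big(1-\frac1t\Big)|\eta|-\frac{3\theta}t\le3\theta\Big(|\eta|+\frac8t\Big).
\]
Since $1/t+3\theta\le1/2$, we obtain $|\eta|\le54\theta/t$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:sums}]
If $Q_f(\tau)=0$, then $m(\max f-\min f)\le2\tau$, so $n_f(C\tau)=0$ for $C\ge2/c_0$. We may therefore assume that $1\le Q_f(\tau)\le m/(C\log m)$ with $C$ large. In particular, $m$ is large.

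Put $\theta=c_0/11000$, and reduce the failure probability to $\theta$ with $q=O(Q_f(\tau))$ queries. Fix $0\le s\le\theta/\tau$. Let $E$ be the uniform distance of $e^{isf}$ from the polynomials of degree at most $4q$. If $E>0$, the duality theorem for complex uniform approximation~\cite{RS} provides a null rule of degree $4q$, with at most $8q+3$ nodes in $\mathcal I$, such that $\sum_jw_je^{isf(x_j)}=E$. Take
\[
t=\lfloor m/100\rfloor,\qquad D_j=\lceil22t|w_j|+2\log_2m\rceil .
\]
Then $22t\le\sum_jD_j\le m/2$, and each term of the second sum in~\eqref{eq:capacity} is at most $m^{-2}$. Proposition~\ref{pr:amplify} yields $E\le54\theta/t\le c_0/m$. Thus $n_f(\tau/\theta)\le4q$.
\end{proof}

\section{From Polynomials to Algorithms}\label{sc:upper}

We first describe the algorithm with a continuous register $L^2(\R^m\times\R^m)$; Remark~\ref{rm:discrete} makes it finite. The \emph{vacuum} is the unit vector $\Psi(\xi,\xi')=\pi^{-m/2}e^{-(|\xi|^2+|\xi'|^2)/2}$.

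\begin{proposition}\label{pr:vacuum}
Let $P\in\C[x]$ have degree $n$, and let $|P|\ge1$ on $\R$. There is a unitary $W(A)$, made of $O(n)$ queries and operations independent of $A$, such that
\[
\langle\Psi,W(A)\Psi\rangle=\frac1{\det P(A)}\qquad\text{for all symmetric }A\in\R^{m\times m}.
\]
\end{proposition}

\begin{proof}
Write $P=P_1+iP_2$ with real polynomials $P_1,P_2$. The polynomial $P_1^2+P_2^2-1$ is nonnegative on $\R$. It therefore equals $R_1^2+R_2^2$ for real polynomials $R_1,R_2$ of degree at most $n$. The matrix
\[
S(x)=\begin{pmatrix}P_1+R_1&R_2+P_2\\R_2-P_2&P_1-R_1\end{pmatrix}
\]
has determinant one. We claim that it is a product of factors
\[
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad S_g=\begin{pmatrix}1&0\\g(x)&1\end{pmatrix}\quad(g\in\R[x]),
\]
in which the degrees of the polynomials $g$ sum to at most $3n$. Indeed, Euclid's algorithm reduces the first column of $S$ to $(a,0)^\top$, with a constant $a\ne0$, and the degrees of its quotients sum to at most $n$. There remains a triangular matrix whose off-diagonal entry has degree at most $2n$. This is a constant matrix of determinant one times some $JS_gJ^3$. Constant matrices of determinant one are generated by $J$ and the constant shears, which proves the claim.

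Let first $m=1$ and $A=(x)$. For $\im(v/u)>0$ put
\[
\psi_{u,v}(\zeta)=u^{-1}\exp\Big(\frac{iv}{2u}|\zeta|^2\Big),\qquad\zeta\in\R^2 .
\]
Multiplication by $e^{ig(x)|\zeta|^2/2}$ sends $\psi_{u,v}$ to $\psi_{u,v+g(x)u}$. If $\mathcal F$ is the unitary Fourier transform, then $-i\mathcal F\psi_{u,v}=\psi_{v,-u}$. So these two unitaries act on the column $(u,v)^\top$ by $S_g$ and by $J$. Let $W$ be their product according to the factorization of $S$. We have $\Psi=\pi^{-1/2}\psi_{1,i}$. With $(u,v)^\top=S(x)(1,i)^\top$, a Gaussian integral gives
\[
\langle\Psi,W\Psi\rangle=\frac1\pi\langle\psi_{1,i},\psi_{u,v}\rangle=\frac2{u-iv}=\frac1{P(x)} .
\]

For general $m$, use $(-i)^m\mathcal F$ and multiplication by $\exp\big(\frac i2(\xi^\top g(A)\xi+\xi'^\top g(A)\xi')\big)$. The latter takes $4\deg g$ queries: compute the vectors $A^l\xi$ and $A^l\xi'$ for $l\le\deg g$, apply the phase, and undo the computation. The vacuum and the Fourier transform are invariant under orthogonal changes of coordinates. In an eigenbasis of $A$, the amplitude therefore factors into the numbers $1/P(\lambda)$, one for each eigenvalue.
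\end{proof}

The polynomials in~\eqref{eq:nf} are controlled only on $\mathcal I$. The next lemma supplies the bound $|P|\ge1$ on the whole real line.

\begin{lemma}\label{lm:complete}
There is an absolute $\eta_0>0$ with the following property. If $p\in\C[x]$ has degree at most $n$, and $\big||p|-1\big|\le\eta$ on $\mathcal I$ with $0<\eta\le\eta_0$, then there is $P\in\C[x]$ of degree at most $16n$ with $|P|\ge1$ on $\R$ and $|P-p|\le50\eta$ on $\mathcal I$.
\end{lemma}

\begin{proof}
For $n=0$ take $P=p/|p|$. Otherwise assume $\mathcal I=[-1,1]$, and let $T_n$ be the Chebyshev polynomial. Put
\[
\epsilon=\sqrt\eta,\qquad u=24\eta(1+T_n^8),\qquad v=\epsilon u,\qquad P=(1+u)p+\zeta uv,
\]
where $\zeta\in\C$ has modulus one and is chosen below. On $\mathcal I$ we have $u\le48\eta$, so $|P-p|\le50\eta$ if $\eta_0$ is small.

On $\R$, the function $|p|^2-1$ is a real polynomial of degree at most $2n$, bounded by $3\eta$ on $\mathcal I$. Off $\mathcal I$ it is thus bounded by $3\eta T_{2n}\le6\eta T_n^2$. For small $\eta_0$ we get, on all of $\R$,
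\[
\big||p|-1\big|\le6\eta\max\{1,T_n^2\}\le\min\{u/4,\ \epsilon v^{1/4}\}.
\]
In three regions, $|P|\ge1$ holds for every $\zeta$.
\begin{itemize}
\item If $u\le1$, then $|P|\ge(1+u)(1-u/4)-\epsilon u\ge1$.
\item If $u\ge1$ and $v\le1-2\epsilon$, then $|P|\ge(1+u)(1-\epsilon)-uv\ge1-\epsilon+\epsilon u\ge1$.
\item If $v\ge1+8\epsilon$, then $1+u\le(1+\epsilon)u$, and $|P|\ge u\,[v-(1+\epsilon)(1+\epsilon v)]\ge\epsilon u\ge1$.
\end{itemize}

What remains is the set where $1-2\epsilon<v<1+8\epsilon$. It consists of two intervals, one on each side of $\mathcal I$. Write $x=\pm\cosh(y/n)$ there, with $y>0$, so that $v=24\epsilon^3(1+\cosh^8y)$. Then $e^y\asymp\epsilon^{-3/8}$, and $y$ ranges over an interval of length $O(\epsilon)$. By Bernstein's lemma, $|p(\pm\cosh(z/n))|\le2e^{|\re z|}$ for complex $z$. Cauchy's estimate now shows that $p$ varies by $O(\epsilon^{5/8})$ on each of the two intervals.

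Pick one value $p_+$, $p_-$ of $p$ on each interval. Choose $\zeta$ with $\re(\bar\zeta p_+)\ge0$ and $\re(\bar\zeta p_-)\ge0$, which is possible because two closed half-planes bounded by lines through $0$ share a ray. On the two intervals we then have
\[
|P|\ge(1+u)\big(|p_\pm|-|p-p_\pm|\big)\ge(1+u)/2\ge1.\qedhere
\]
\end{proof}

We fix $c_0=\min\{\eta_0,10^{-5}\}$ in~\eqref{eq:nf}.

\begin{algorithm}\label{alg:sum}
Let $f$, $m$ and $\tau$ be given. Choose a large integer $N\ge m\|f\|_\infty/\tau$, and put $s_j=j/(N\tau)$ for $0\le j<N$.
\begin{enumerate}
\item For each $j$, take a polynomial of degree at most $n_f(\tau)$ within $c_0/m$ of $e^{is_jf}$. Replace it by the polynomial $P_j$ of Lemma~\ref{lm:complete}, and let $W_j$ be the corresponding unitary of Proposition~\ref{pr:vacuum}.
\item Prepare $N^{-1/2}\sum_j|j\rangle\otimes W_j(A)\Psi$.
\item Measure the first register in the Fourier basis. If the outcome is the vector $N^{-1/2}\sum_je^{-ij\varphi}|j\rangle$, with $\varphi\in(-\pi,\pi]$, output $N\tau\varphi$.
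\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:sums}]
The circuits $W_j$ are controlled by $j$ and share their queries, so Step~2 takes $O(n_f(\tau))$ queries. Let $F=\tr f(A)$. On $\mathcal I$ we have $|1/P_j|\le1$ and $|1/P_j-e^{-is_jf}|\le51c_0/m$. Multiplying over the eigenvalues gives
\[
|\langle\Psi,W_j\Psi\rangle-e^{-is_jF}|\le51c_0,\qquad\|W_j\Psi-e^{-is_jF}\Psi\|^2\le102c_0 .
\]
The state in Step~2 is therefore within $0.04$ of $N^{-1/2}\sum_je^{-is_jF}|j\rangle\otimes\Psi$. On the latter state, Step~3 is phase estimation for the angle $F/(N\tau)\in[-1,1]$. It returns this angle within $C/N$ with probability at least $0.9$; see~\cite[Section~5.2]{NC}. Thus Algorithm~\ref{alg:sum} has tolerance $C\tau$.
\end{proof}

\begin{remark}\label{rm:discrete}
As $A$ ranges over the compact class of inputs, the finitely many intermediate states range over a compact subset of $L^2$. They are thus uniformly close to the space of step functions on a sufficiently large and fine finite grid. On that space we evaluate each phase at the cell centres, using products rounded to sufficiently many bits. We replace $\mathcal F$ by its compression, which is a contraction and can be applied with an auxiliary qubit. This gives a finite circuit with the same number of queries, and it changes the distribution of the output by arbitrarily little. In particular, sufficiently accurate approximate products may be used.
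\end{remark}

\begin{corollary}\label{co:trace}
Let $\|A\|\le r\tau$. Then $\tr A$ can be computed with tolerance $\tau$ from $O(r+\log m)$ queries. If $r=O(m^{-1/4})$, then $O(1)$ queries suffice.
\end{corollary}

\begin{proof}
Apply the upper bound to $f(x)=x$. The Taylor polynomial of $e^{isx}$ of degree $n$ has error at most $(Cr)^{n+1}/(n+1)!$ in the relevant range. For the stated degrees this is at most $c_0/m$.
\end{proof}

\section{Computing the Entropy}\label{sc:entropy}

\subsection{Upper bounds}

Deflation leads to expressions in two noncommuting matrices. We handle them by applying Corollary~\ref{co:trace} to a telescoping sum, as in classical multilevel trace estimation~\cite{HT}.

\begin{lemma}\label{lm:multi}
Let $Z,Z_0,Z_1,\dots$ be symmetric $m\times m$ matrices with $\|Z\|=O(1)$ and $\|Z-Z_j\|=O(4^{-j})$. Suppose that a product with $Z_j$ takes $O(2^j)$ queries. For $0<\tau\le m$, the trace of $Z$ can be computed within $\tau$, with probability at least $0.9$, from $O(\sqrt{m/\tau}+1/\tau)$ queries.
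\end{lemma}

\begin{proof}
Choose $L\ge0$ with $4^L\asymp m/\tau$ and $|\tr Z-\tr Z_L|\le\tau/2$. Put $Z_{-1}=0$ and $k_j=1+\min\{j,L-j\}$, so that $\sum_{j=0}^Lk_j^{-2}<4$. For $0\le j\le L$ we estimate $\tr(Z_j-Z_{j-1})$ within $\tau/(8k_j^2)$, with failure probability at most $1/(40k_j^2)$. The sum of the estimates has the required accuracy.

Level $j$ needs $O(k_j)$ runs of Corollary~\ref{co:trace}, with
\[
r\asymp k_j^24^{-j}/\tau\asymp k_j^24^{L-j}/m .
\]
If $4^{L-j}\le\sqrt m$, then $r=O(m^{-1/4})$. Otherwise $\log m=O(L-j)$. In both cases one run takes $O(r+1+L-j)$ products with $Z_j-Z_{j-1}$. The total number of queries is therefore at most a constant times
\[
\sum_{j=0}^Lk_j2^j\big(k_j^24^{-j}/\tau+1+L-j\big)=O(1/\tau+2^L).\qedhere
\]
\end{proof}

For Theorem~\ref{th:entropy}(a), take $Z=\L(A)$ and $Z_j=p_{2^j}(A)$ from~\eqref{eq:cheb}. If $\tau\ge1/m$, the cost is $O(\sqrt{m/\tau})$. If $\tau<1/m$, we read the whole matrix. This proves the upper bound in (a).

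For (b), we show that a known part of low rank does not affect the cost of the approximation, whatever its norm.

\begin{lemma}\label{lm:deflate}
Let $A=B+R$, where $B\succeq0$ is known and $0\preceq R\preceq I$. Let $g(x)=x\log(1+x)$. There are matrices $Z$ and $Z_j$ as in Lemma~\ref{lm:multi} such that
\begin{equation}\label{eq:deflate}
\tr\L(A)=\tr Z-m+\tr g(B)+\tr\big(R\,g'(B)\big).
\end{equation}
\end{lemma}

\begin{proof}
For $x\ge0$,
\[
\L(x)=\int_0^1\frac t{x+t}\,dt-1+g(x),\qquad g(x)=\int_1^\infty\Big(\frac xt-1+\frac t{x+t}\Big)dt .
\]
Put $K_t=t(A+tI)^{-1}$ and $G_t=(B+tI)^{-1}$. The resolvent identity gives
\[
K_t=tG_t-tG_tRG_t+G_tRK_tRG_t .
\]
Since $g'(B)=\int_1^\infty(t^{-1}I-tG_t^2)\,dt$, we obtain~\eqref{eq:deflate} with
\[
Z=\int_0^1K_t\,dt+\int_1^\infty G_tRK_tRG_t\,dt .
\]
Both integrands are analytic for $\re t>0$. There they are bounded by $1$ and $|t|^{-2}$, respectively. Hence the interval $[2^a,2^{a+1}]$, $a\in\mathbb Z$, contributes $O(2^{-|a|})$ to $Z$. The Gauss rule with $l$ nodes computes this contribution with error $O(2^{-|a|-l})$.

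At each node we write
\[
K_t=t\,G_t^{1/2}(I+E_t)^{-1}G_t^{1/2},\qquad E_t=G_t^{1/2}RG_t^{1/2},\qquad0\preceq E_t\preceq t^{-1}I .
\]
Chebyshev iteration approximates $(1+x)^{-1}$ on $[0,1/t]$ within $2^{-l}$ by a polynomial of degree $O(l\sqrt{1+1/t})$. A product with $E_t$ takes one product with $A$, and $\|tG_t\|\le1$. Thus the contribution of $[2^a,2^{a+1}]$ has a symmetric approximation with error $O(2^{-|a|-l})$ that can be applied with $O(l^22^{|a|/2})$ queries.

To define $Z_j$, we keep the intervals with $|a|\le2j$ and use $l=2(2j-|a|)+1$ on each. The error and the cost are at most constant multiples of
\[
4^{-j}+\sum_{|a|\le2j}2^{|a|-4j}=O(4^{-j})\quad\text{and}\quad\sum_{|a|\le2j}(2j-|a|+1)^22^{|a|/2}=O(2^j).\qedhere
\]
\end{proof}

We obtain $B$ from a Nystr\"om approximation, whose use as a preconditioner follows~\cite{FTU}. Let $F\in\R^{m\times m}$ and $2\le k\le m/2$. Let $\Omega\in\R^{m\times2k}$ be a standard Gaussian matrix, and let $\Pi$ be the orthogonal projector onto the range of $F\Omega$. By~\cite[Theorem~10.6]{HMT},
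\begin{equation}\label{eq:hmt}
\E\|(I-\Pi)F\|\le(1+\sqrt2)\,\sigma_{k+1}(F)+e\sqrt{2/k}\,\|F\|_{\mathrm F}\le7k^{-1/2}\|F\|_{\mathrm F}.
\end{equation}

\begin{algorithm}\label{alg:entropy}
Let $\rho$ be a density matrix and $0<\tau\le1$. Put $k=\lceil(m/\tau)^{1/3}\rceil$. If $2k>m$, read $\rho$ entirely. Otherwise:
\begin{enumerate}
\item Replace $\rho$ by $(1-\epsilon)\rho+\epsilon I/m$, with $\epsilon=\epsilon(m,\tau)>0$ so small that the entropy changes by at most $\tau/3$. Put $\Gamma=k/4900$ and $A=\Gamma\rho$.
\item Draw $\Omega$, compute $Y=A\Omega$, and form $B=Y(\Omega^\top Y)^{-1}Y^\top$. Let $R=A-B$.
\item Compute $\tr(R\,g'(B))$ by applying $A$ to a basis of the range of $B$.
\item Estimate $\tr Z$ within $\Gamma\tau/3$ by Lemma~\ref{lm:multi}. Output the entropy given by~\eqref{eq:deflate} and~\eqref{eq:scale}.
\end{enumerate}
\end{algorithm}

With $F=A^{1/2}$ we have $B=F\Pi F$ and $R=F(I-\Pi)F$. By~\eqref{eq:hmt} and Markov's inequality, $0\preceq R\preceq I$ with probability at least $0.9$. Step~3 is valid because $g'(0)=0$. Step~1 makes $B$ a continuous function of $Y$, and the matrices used later depend continuously on $B$. So the rounding errors can be kept below $\tau/3$, and the algorithm has tolerance $\tau$. Since $1/\tau\le k^3/m$, it uses
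\[
O\Big(k+\sqrt{\frac m{k\tau}}+\frac1{k\tau}\Big)=O\Big(k+\frac{k^2}m\Big)=O(k)
\]
queries. This proves the upper bound in Theorem~\ref{th:entropy}(b).

\subsection{Lower bounds}

The constraint on the trace permits high multiplicities only near zero. We therefore need a null rule whose weight is concentrated there. Its value on $\L$ is controlled by the positivity of the coefficients in~\eqref{eq:cheb}.

\begin{lemma}\label{lm:rule}
Let $n\ge1$ and $N=5n$. There is a real null rule of degree $n$ with nodes $x_j=\sin^2(\pi j/2N)$, $0\le j\le N$, such that
\[
|w_j|\le\frac{2\cdot6^8}{(1+j)^8},\qquad\sum_jw_j\L(x_j)\ge\frac1{52N^2}.
\]
\end{lemma}

\begin{proof}
Let
\[
\Phi(\varphi)=\Big(\frac{\sin(n\varphi/2)}{n\sin(\varphi/2)}\Big)^8 .
\]
This is the fourth power of a normalized Fej\'er kernel. It has degree $4n-4$, and its Fourier coefficients $\widehat\Phi_r$ are nonnegative with sum one. For a function $u$ on $[0,1]$ put $\tilde u(\varphi)=u(\sin^2(\varphi/2))$. If $\tilde u$ has summable Fourier coefficients $\widehat u_k$, then
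\[
\Lambda(u):=\sum_{j=0}^{2N-1}(-1)^j\,\Phi\Big(\frac{\pi j}N\Big)\tilde u\Big(\frac{\pi j}N\Big)=2N\sum_{l\ \mathrm{odd}}\ \sum_r\widehat\Phi_r\,\widehat u_{lN-r}.
\]
All indices on the right satisfy $|lN-r|\ge n+4$. So $\Lambda$ vanishes on polynomials of degree at most $n$. For $u=\L$, all terms are nonnegative by~\eqref{eq:cheb}. For $l=\pm1$ the coefficients $\widehat u_{lN-r}$ are at least $1/(16N^3)$. Hence $\Lambda(\L)\ge1/(4N^2)$.

Combine the terms $j$ and $2N-j$ in $\Lambda$. The weight of $x_0$ is $1$. For $j\ge1$ the weight of $x_j$ has modulus at most $2\min\{1,(5/j)^8\}\le2(6/(1+j))^8$. The moduli thus sum to a number in $[1,13]$. Dividing by this number gives the rule.
\end{proof}

\begin{proposition}\label{pr:entlower}
There is an absolute constant $C_1$ such that the following holds for $q\ge1$ and $m\ge C_1q$. If an algorithm with $q$ queries gives $\Ent(A)$ with tolerance $\tau$ on all symmetric $A$ with spectrum in $[0,1]$ and $\tr A\le C_1(q+m/q^2)$, then $\tau\ge m/(C_1q^2)$.
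\end{proposition}

\begin{proof}
Reduce the failure probability to $\theta=1/4000$, using $q'\asymp q$ queries. Take the rule of Lemma~\ref{lm:rule} with $n=4q'$. Put
\[
t=\lfloor m/C_2\rfloor,\qquad D_j=\lceil44\cdot6^8\,t\,(1+j)^{-4}\rceil+3 .
\]
Since $x_j\le(\pi j/2N)^2$, we have
\[
2t\le\sum_jD_j=O(t+N),\qquad\sum_jD_jx_j=O(t/N^2+N).
\]
Choose first $C_2$ and then $C_1$ large. Then $\sum_jD_j\le m/2$, and $t\ge N$ is as large as we wish. Moreover, since $x_0=0$, all matrices in Proposition~\ref{pr:amplify} satisfy the assumed bound on the trace.

The $j$-th term of the second sum in~\eqref{eq:capacity} is at most $(2(1+j)^4)^{-D_j}$. If $(1+j)^4\le\sqrt t$, then $D_j\ge\sqrt t$, and the term is at most $2^{-\sqrt t}(1+j)^{-4}$. Otherwise $D_j\ge4$ bounds it by $t^{-3/2}(1+j)^{-4}$. So~\eqref{eq:capacity} holds for large $t$.

Let $s=N^2/t$. We have $|\L(x_j)|\lesssim(j/N)^2\log N$ and $\sum_jw_j=0$. Taylor's formula and Lemma~\ref{lm:rule} give, for large $t$,
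\[
\Big|\sum_jw_je^{is\L(x_j)}\Big|\ge\frac1{52t}-O\Big(\frac{\log^2N}{t^2}\Big)>\frac{54\theta}t .
\]
By Proposition~\ref{pr:amplify} this forces $s>\theta/\tau$. Thus $\tau>\theta t/N^2\ge m/(C_1q^2)$.
\end{proof}

At least one query is needed in Theorem~\ref{th:entropy}(a), because $\Ent(I/e)-\Ent(0)=m/e>2\tau$. So Proposition~\ref{pr:entlower} proves the lower bound in (a).

In (b) the algorithm need only work when the trace is exactly one, whereas deleting an eigenvalue changes the trace. To bridge this gap we estimate the trace, and then hide the remaining discrepancy in a single eigenvalue.

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:entropy}(b)]
Suppose that $Q$ queries suffice. By repetition and padding we obtain an algorithm with success probability $0.9$ and $q\asymp Q+\log m$ queries. Assume for now that $m\ge Cq$, with $C$ large. Put $\Gamma=C_3(q+m/q^2)$, with a large constant $C_3$. By~\eqref{eq:scale}, we have an algorithm $\mathcal A$ with $q$ queries that gives the entropy within $\Gamma\tau$, with probability $0.9$, on positive semidefinite matrices of trace $\Gamma$.

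Let $X_0$ consist of the $8q$ zeros of $T_{8q}$, mapped to $[0,1]$. Put $B(y)=A_{X_0\cup\{y\}}$ and $y_0=1/e$. Let $A$ be a symmetric matrix of size $m_1=m-16q-3\ge m/2$, with spectrum in $[0,1]$ and $\tr A\le\Gamma/2$. We estimate $\Ent(A)$ as follows.
\begin{enumerate}
\item By Corollary~\ref{co:trace}, use $O(q)$ queries to find $a$ with $|a-\tr A|\le1/(1000q)$, with probability $0.99$. Put $z=\Gamma-a-\tr B(y_0)$. If the estimate is accurate, then $z\ge0$; we output $0$ if $z<0$.
\item Run $\mathcal A$ on $A\oplus B(y_0)\oplus(z)$, and subtract the known entropies of the last two summands.
\end{enumerate}

Fix an accurate value of $a$, and let $y=y_0+(a-\tr A)/2$. The matrix $A\oplus B(y)\oplus(z)$ has trace exactly $\Gamma$. Since $\L'(y_0)=0$, we have $|\Ent(B(y))-\Ent(B(y_0))|\le q^{-2}$. If $\mathcal A$ were run with $B(y)$ in place of $B(y_0)$, the result of Step~2 would therefore lie within $\Gamma\tau+q^{-2}$ of $\Ent(A)$ with probability at least $0.9$.

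Regard the probability of this event as a function of the spectrum of the middle summand. Apply Proposition~\ref{pr:delete} to $X=X_0\cup\{y_0,y\}$. We obtain a real polynomial $p$ of degree at most $4q$, with values in $[0,1]$ on $X_0$. The probabilities for $B(y)$ and for $B(y_0)$ are $p(y_0)$ and $p(y)$, respectively.

A polynomial of degree at most $n$ that is bounded by one at the zeros of $T_{2n}$ is bounded by $\sqrt2$ on the whole interval~\cite{EZ}. Bernstein's inequality then gives $|p'|\le16q$ between $y_0$ and $y$. Hence $|p(y)-p(y_0)|\le0.01$.

Our procedure thus has tolerance $\Gamma\tau+q^{-2}$, and it uses $q_1\asymp q$ queries. For large $C_3$, Proposition~\ref{pr:entlower} applies to it and gives
\[
C_3(q+m/q^2)\,\tau+q^{-2}\gtrsim m/q^2 .
\]
Since $m$ is large, the term $q^{-2}$ can be absorbed on the right. If $\tau_0$ is small, so can $C_3\tau m/q^2$. What remains is $q^3\gtrsim m/\tau$.

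Whether or not $m\ge Cq$, we have shown that $Q+\log m\gtrsim\min\{m,(m/\tau)^{1/3}\}$. For large $m$ the logarithm can be dropped. For bounded $m$ it is enough to note that $Q\ge1$.
\end{proof}

\section{Examples}\label{sc:examples}

\subsection{The Chebyshev and Monte-Carlo method}

Let the spectrum of $A$ lie in $[0,1]$, and let $\omega$ be a vector of independent random signs. The estimator $\omega^\top p_n(A)\omega$ of~\cite{WBS} has bias at most $m/(2n(n+1))$. Its variance is at most $2\|p_n(A)\|_{\mathrm F}^2\le2m$. For $5\sqrt m\le\tau\le m/10$, one sample with $n=\lceil\sqrt{m/\tau}\rceil$ therefore has tolerance $\tau$. By Theorem~\ref{th:entropy}(a), this method is then optimal up to a constant factor, even among quantum algorithms.

For $\tau=1$ the same estimator needs in general of the order of $m$ samples. The quantum cost is of order $\sqrt m$ in total.

\subsection{The logarithm of the determinant}

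Theorem~\ref{th:sums} reduces other spectral sums to questions about scalar approximation. We carry this out for the determinant, which was already treated by sampling in~\cite{BFG}.

\begin{corollary}
Let $\kappa\ge2$, $0<\tau\le1$ and $m\ge3$, and suppose that $\sqrt\kappa\,(1/\tau+\log m)\le m/\log m$. The number of queries needed for $\log\det A$ with tolerance $\tau$, on symmetric matrices with spectrum in $[1,\kappa]$, is of exact order $\sqrt\kappa\,(1/\tau+\log m)$.
\end{corollary}

\begin{proof}
Here $e^{isf(x)}=x^{is}$. The ellipse through $1/2$ with foci $1$ and $\kappa$ lies in the right half-plane, where $|x^{is}|\le e^{\pi s/2}$. Its Bernstein parameter $\varrho$ satisfies $\varrho-1\asymp\kappa^{-1/2}$. The error of approximation in degree $n$ is at most $2e^{\pi s/2}\varrho^{-n}/(\varrho-1)$. Since $\kappa\le m^2$, this gives the upper bound.

For the lower bound we may assume that $m$ is large, since at least one query is needed. Let $p$ have degree at most $n$ and lie within $c_0/m$ of $x^{is}$ on $[1,\kappa]$.

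First let $s=1/C$, with $C$ from Theorem~\ref{th:sums}. By Bernstein's lemma, $F(z)=p(e^z)-e^{isz}$ is bounded by $e^{O(1+n/\sqrt\kappa)}$ on the rectangle $|\re z|\le1$, $|\im z|\le7$. It is bounded by $c_0/m$ on $[0,\log2]$. The two-constants theorem gives $|F(2\pi i)|\le m^{-\alpha}e^{O(1+n/\sqrt\kappa)}$, with an absolute $\alpha>0$. On the other hand, $|F(2\pi i)-F(0)|=1-e^{-2\pi s}$. Hence $n\gtrsim\sqrt\kappa\log m$.

Next let $s=1/(C\tau)$. We may assume that $s$ is large, since otherwise the first bound suffices. Then $\re p$ changes by at least one on a subinterval of $[5/4,7/4]$ of length $O(1/s)$. Bernstein's inequality gives $|p'|\lesssim n/\sqrt\kappa$ there. Hence $n\gtrsim\sqrt\kappa/\tau$. Theorem~\ref{th:sums} completes the proof.
\end{proof}

\section{Conclusions}\label{sc:concl}

When matrix--vector products may be taken in superposition, the cost of a spectral sum on an interval is the degree~\eqref{eq:nf}, up to constants in the cost and the tolerance, and up to the threshold $m/\log m$. For the entropy of a density matrix and small $\tau$, it is $\min\{m,(m/\tau)^{1/3}\}$. Two facts are responsible:
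\begin{itemize}
\item On unitarily invariant inputs, an algorithm with few queries depends on a deleted eigenvalue through a polynomial of low degree.
\item A polynomial of nearly unit modulus can be applied, as a phase, to all eigenvalues at once.
\end{itemize}

We have counted queries only, and have not bounded the number of other gates. Theorem~\ref{th:sums} leaves a gap of at most a factor $\log m$ when the degree exceeds $m/\log m$. Its upper bound uses that the spectral set is an interval, and we do not know whether it extends to general compact sets. Finally, the relative entropy, proposed in~\cite{WBS} as a further application, depends on the relative position of two eigenbases. A sharp lower bound for it may require a version of Proposition~\ref{pr:delete} for pairs of matrices.

\end{document}
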